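# Limits of Prior-Free Compression of Interactive Quantum Communication without Extra Rounds or Variable-Length Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Desruisseaux, Ducharme, Padda and Touchette compress $j$-message quantum protocols with classical inputs to their prior-free information cost. Their simulation uses one extra message, and its message lengths depend on the input. We determine how much is lost without these resources, when functions are computed with shared entanglement and vanishing error per instance, and $j\ge2$.

Without the extra message, the worst-case loss is a factor of exactly $2$. If the lengths are also fixed in advance, it is exactly $j$. Total Boolean functions approach both constants. With fixed lengths and $2k$ extra messages, the worst-case factor over all output alphabets lies between $j/(k+1)$ and $j/(k+1)+2$. With an arbitrarily large constant number of fixed-length messages, the optimal factor for $m$-valued functions is $2(1-1/m)$, allowing an additive $\frac12\log m$.

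Thus, with fixed lengths, prior-free information equals amortized communication to within half a qubit for Boolean functions, and the equality fails by a constant factor for three-valued functions.

## 1 Introduction

When inputs are drawn independently from a known distribution, each message of a quantum protocol can be compressed to its information cost [3]. The compressed protocol has the same number of messages, and their lengths are known in advance. In the prior-free setting, the message that carries the information may change with the input. A single compressed protocol then has to accommodate all the possibilities.

Desruisseaux, Ducharme, Padda and Touchette [1] handle this by estimating the joint type of the inputs and choosing the message lengths accordingly. This costs one extra message, and it leaves the usual model of quantum protocols, in which registers have fixed sizes. In this work, we show that neither feature can be removed, and we quantify the loss in each case. We discuss the extra message in Section 1.1 and the lengths in Section 1.2.

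We write $QIC^j(f)$ for the prior-free information complexity of a function $f$ with $j$ messages. The worst-case amortized communication complexities with $r$ messages of variable and fixed lengths are $AQCC^r_{\rm var}(f)$ and $AQCC^r_{\rm fix}(f)$. Inputs are classical, entanglement is free, and the error per instance tends to zero. Section 2 gives the definitions.

### 1.1 Compression without an Extra Round

#### 1.1.1 Background and Related Work

**Prior-free compression.** Braverman [5] proved that classical prior-free information complexity equals worst-case amortized communication. Padda and Touchette [2] gave a proof by type estimation that controls the number of rounds. The quantum theorem of Ref. [1] gives
$$AQCC^{j+1}_{\rm var}(f)\le QIC^j(f).$$
It is known that a one-way sender cannot adapt her rate to correlations she does not see; see, for example, Ref. [6]. This alone does not separate the two worst-case quantities. For $j=1$ they are equal, by Lemmas 2 and 3 below.

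**Pointer jumping.** Our examples are built from pointer jumping. Quantum round lower bounds for such problems are due to Klauck, Nayak, Ta-Shma and Zuckerman [7]. Jain, Radhakrishnan and Sen [8] used their substate theorem to prove an information trade-off for the index function. These bounds lose constant factors, whereas we need the exact leading constant for a specified set of messages.

#### 1.1.2 Results

**Result 1 (Informal summary of Theorem 2).** *For $j\ge2$, every function satisfies $AQCC^j_{\rm var}(f)\le2\,QIC^j(f)$. The constant $2$ is optimal, even for total Boolean functions.*

The lower bound rests on a timing theorem for pointer jumping with one long pointer (Theorem 1). Information about that pointer cannot be sent before its owner knows where the path goes, and it must arrive early enough for the players to finish the path.

To prove the timing theorem, we give each player the purification of their own input. We show that if one player can recognize a pointer on the path, then the other player could recognize the preceding pointer one message earlier. This adapts Lo's attack on oblivious transfer [9]. The geometric-mean smoothing of Regula, Lami and Datta [10] lets us repeat the step with vanishing loss.

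### 1.2 Compression with Fixed-Length Messages

#### 1.2.1 Background and Related Work

Quantum information complexity [3] and its prior-free version [4] were defined for protocols whose registers are fixed in advance. The theorem of Ref. [1] is stated for variable-length simulations, so it leaves open whether the equality holds in that original model. Padding its messages loses a factor of about $j$.

#### 1.2.2 Results

**Result 2 (Informal summary of Theorem 3).** *Let $j\ge2$ and $r\in\{j+2k,j+2k+1\}$. Over all functions, the best constant in $AQCC^r_{\rm fix}\le c\cdot QIC^j$ satisfies*
$$\max\Big\{2,\frac j{k+1}\Big\}\le c\le2+\frac{j-2}{k+1}.$$
*For Boolean functions it is at least half of this lower bound, and it is exactly $j$ when $r=j$.*

Padding is therefore optimal with the $j+1$ messages of Ref. [1]. A bounded loss requires $\Omega(j)$ extra messages, and that many suffice. With still more messages, the answer depends on the output alphabet.

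**Result 3 (Informal summary of Theorem 4).** *With an arbitrarily large constant number of messages, every $m$-valued function satisfies*
$$QIC^\infty(f)\le AQCC^\infty_{\rm fix}(f)\le2\Big(1-\frac1m\Big)QIC^\infty(f)+\frac12\log m.$$
*The coefficient $2(1-1/m)$ is optimal for every $m\ge2$.*

A fixed schedule must reserve room in both directions, which suggests a factor of $2$. To do better, we run the protocol on a branch of weight $1-1/m$, record the answer in a phase, and run the protocol backwards. The two directions then carry equal information on every input distribution. Running a protocol backwards comes from Cleve, van Dam, Nielsen and Tapp [11]. The saving from an idle branch is as in van Dam's oracle interrogation [12]. The timing theorem shows that no other method improves the coefficient.

Each of our lower bounds concerns a function computed exactly by an explicit protocol $\Pi$ of small information cost. It therefore also applies to simulations of $\Pi^{\otimes n}$ in the sense of Ref. [1].

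## 2 Preliminaries

Hilbert spaces are finite-dimensional, logarithms are in base $2$, and $[N]=\{1,\dots,N\}$.

### 2.1 Quantum Information Theory

Besides the chain rule and data processing, we use four standard facts.

**(F1)** If $0\le X\le\lambda I$ and $\theta,\theta'$ are states, then
$$\sqrt{\operatorname{Tr}X\theta}\le\sqrt{\operatorname{Tr}X\theta'}+\sqrt{\lambda D(\theta\|\theta')}.$$
Indeed, Uhlmann's theorem gives purifications at squared distance $2-2\|\sqrt\theta\sqrt{\theta'}\|_1\le D(\theta\|\theta')$.

**(F2)** If vectors $\chi,\phi$ on $AB$ have marginals $\chi_B\le\lambda\phi_B$, then $\chi=(M\otimes I)\phi$ for an operator $M$ with $\|M\|^2\le\lambda$.

**(F3)** If $\frac12\|\theta-\theta'\|_1\le\xi$, then the values of $H(U|V)$ differ by at most $2\xi\log|U|+g(\xi)$. Here $g\le2$ is a universal function with $g(\xi)\to0$ as $\xi\to0$ [13].

**(F4)** Conditional min-entropy is at most conditional entropy [14]. In particular, a classical $Z$ can be guessed from $V$ with probability at least $2^{-H(Z|V)}$. Also, $\theta_{UV}\le2^{-x}I\otimes\sigma_V$ for a state $\sigma$ implies $H(U|V)_\theta\ge x$.

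### 2.2 Interactive Protocols

Alice and Bob receive classical inputs $x,y$ from finite sets and share an arbitrary pure state. They alternately apply local isometries and send registers $C_1,\dots,C_r$. The protocol specifies who starts, and the last receiver measures the output. Messages may be empty.

A *fixed-length* protocol costs $\sum_s\log|C_s|$. In a *variable-length* protocol, the sender obtains a number $\ell_s$ from a measurement and sends $\ell_s$ qubits. The receiver learns $\ell_s$ for free. The cost $K$ is the largest possible value of $\sum_s\ell_s$. For information calculations, we purify the measurements and use the message space $\bigoplus_{\ell\le K}(\mathbb C^2)^{\otimes\ell}$.

We purify an input distribution $\mu$ as $\sum_{x,y}\sqrt{\mu(x,y)}|x\rangle|y\rangle|xy\rangle_R$. Let $A,B$ be the players' registers while $C_s$ is in transit. The information cost of this message is
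$$c_s(\Pi,\mu)=\tfrac12I(C_s;R|B)=\tfrac12I(C_s;R|A)=\tfrac12\big[H(C_s|A)+H(C_s|B)\big].\tag{1}$$
It is continuous and concave in $\mu$. The prior-free cost is $QIC(\Pi)=\max_\mu\sum_sc_s(\Pi,\mu)$.

A deterministic classical protocol can be run reversibly, with both players keeping the transcript. By (1), $2c_s$ is then the entropy of message $s$ given the receiver's input and the earlier messages.

For a function $f$, we define
$$QIC^r(f)=\lim_{\varepsilon\to0}\inf_\Pi QIC(\Pi),\qquad AQCC^r_*(f)=\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac{K^r_*(f,n,\varepsilon)}n.$$
The infimum is over $r$-message protocols with error at most $\varepsilon$ on every input. For $*\in\{{\rm fix},{\rm var}\}$, $K^r_*(f,n,\varepsilon)$ is the least cost of an $r$-message protocol for $n$ instances that, on every input, answers each instance with error at most $\varepsilon$. A superscript $\infty$ denotes the infimum over $r$, taken after these limits.

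The next two lemmas are standard [3, 4]. We need them message by message.

**Lemma 1 (Mixtures).** *Suppose the players share $\sum_d\sqrt{w_d}|d\rangle|d\rangle$ and, controlled on $d$, run protocols $\Pi_d$ with the same sequence of speakers. Then message $s$ costs $\sum_dw_d\,c_s(\Pi_d,\mu)$.*

*Proof.* In each conditional entropy in (1), one copy of $d$ is in the conditioning system and the other is traced out. ∎

**Lemma 2 (Direct sum).** *Consider an $n$-instance protocol for $f$ with error $\varepsilon$ per instance and cost $K$. For every $\mu$, there is a one-instance protocol with the same sequence of speakers and worst-case error at most $\varepsilon$ whose costs under $\mu$ satisfy*
$$nc_s\le\log|C_s|\quad\text{(fixed lengths)},\qquad nc_s\le\mathbb E_{\mu^{\otimes n}}\ell_s+\log(K+1)\quad\text{(variable lengths)}.$$
*Moreover, $QIC^r(f)\le AQCC^r_*(f)$ in both models.*

The third lemma is the scheme of Ref. [1], modified so that the first message is sent without an estimate of the joint type.

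**Lemma 3 (Compression).** *Every $r$-message protocol $\Pi$ has $r$-message simulations of $\Pi^{\otimes n}$, with worst-case error $o(1)$, at each of the following rates:*

1. *$\sum_s\max_\mu c_s(\Pi,\mu)$, with fixed lengths;*
2. *$\max_\mu c_1(\Pi,\mu)+\max_\mu\sum_{s\ge2}c_s(\Pi,\mu)$, with variable lengths.*

Lemmas 2 and 3 are proved in Appendix B.

## 3 Timing of Information in Pointer Jumping

### 3.1 Pointer Jumping with One Long Pointer

Fix $j\ge1$, $m\ge2$, $h\in[j]$ and a large power of two $L$. Set
$$N_h=2^L,\qquad N_i=L^5\quad(i\in[j]\setminus\{h\}),\qquad N_{j+1}=m.$$
For each level $i\in[j+1]$ and each prefix $p\in[N_1]\times\dots\times[N_{i-1}]$, the input contains a label $z_p\in[N_i]$. Alice owns the labels at odd levels and Bob owns those at even levels. The player who does not own level $i$ is its *learner*.

The labels define a path $P_1=z_\emptyset$, $P_i=z_{P_1\cdots P_{i-1}}$, and we let $F_h=P_{j+1}$. The natural protocol announces $P_1,\dots,P_j$ in turn, after which the last receiver knows $F_h$.

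For a protocol with $r\ge j$ messages, define the *window*
$$W_h=\{s:\ h\le s\le h+r-j,\ \text{message $s$ goes to the learner of level $h$}\}.$$

**Theorem 1.** *Fix $j$, $m$ and $\delta\in(0,1/2)$. There is $\varepsilon>0$ such that the following holds for all sufficiently large $L$, uniformly in $h\in[j]$ and $r\ge j$. Suppose that, on uniform inputs, an $r$-message protocol computes $F_h$ with error at most $\varepsilon$ and has $\sum_sc_s\le L^2$. Then*
$$\sum_{s\in W_h}c_s\ge(\gamma-\delta)\frac L2,\qquad\gamma=\begin{cases}1&r=j,\\1-1/m&r>j.\end{cases}\tag{2}$$

### 3.2 Tests for a Pointer

Fix such a protocol. Append a message $r+1$ that carries a copy of the output, so that both players know it. For large $L$,
$$q:=\sum_{s\le r+1}2c_s\le3L^2.$$

The reference $R$ holds a copy of each label. A player's *side* consists of their protocol registers together with the copies in $R$ of the labels they own. Let $\Psi_t$ be the pure state of the two sides after $t$ messages have been delivered.

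For a prefix $p$ of length $i-1$, let $\Psi_t^p$ be the state conditioned on finding $P_1\cdots P_{i-1}=p$ by measuring only these $i-1$ labels in $R$. This measurement commutes with the protocol. Its outcome is uniform, and the other labels remain independent and uniform. All expectations below are over uniform indices.

**Definition 1.** A *level-$i$ test at time $t$* is a family of operators $0\le\Lambda_{p,a}\le I$ on the side of the learner of level $i$. Here $p$ has length $i-1$ and $a\in[N_i]$. Its *miss probability* and *false-alarm probability* are, respectively,
$$\mathbb E_{p,a}\langle\Psi_t^{pa}|I-\Lambda_{p,a}|\Psi_t^{pa}\rangle\qquad\text{and}\qquad\mathbb E_{p,a}\langle\Psi_t^{p}|\Lambda_{p,a}|\Psi_t^{p}\rangle.$$
The test is a *guess* if $\sum_a\Lambda_{p,a}=I$ for every $p$.

Suppose the learner sends message $t$, using the isometry $U$. Then $\Lambda\mapsto U^\dagger(\Lambda\otimes I)U$ *pulls back* a test to time $t-1$. This preserves both probabilities and maps guesses to guesses.

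The first lemma bounds how fast a side gains information.

**Lemma 4.** *For each prefix $p$ of a given length, let $Z_p$ be a collection of Alice's labels not fixed by $p$, measured in $R$. Put*
$$J(t)=\mathbb E_p\,I(Z_p;\text{Bob's side})_{\Psi_t^p}.$$
*Then $J(0)=0$. Message $t$ increases $J$ by at most $2c_t$ if Bob receives it, and does not increase $J$ otherwise. In particular, $J(t)\le q$. The same holds with the players exchanged.*

The second lemma moves a test back by one level and one message.

**Lemma 5.** *Let $i\le j$ and $t\ge1$. Suppose a level-$(i+1)$ test at time $t$ has miss probability $e$ and false-alarm probability $\beta$. For every $\lambda>0$, there is a level-$i$ test at time $t-1$ with false-alarm probability at most $1/\lambda$ and miss probability $u$ satisfying*
$$\sqrt u\le\sqrt e+\beta^{1/4}+(\lambda q/N_i)^{1/4}.$$
*If the given test is a guess, $\beta^{1/4}$ may be replaced by $N_{i+1}^{-1/2}$.*

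Both lemmas are proved in Appendix A. The test in Lemma 5 comes from the following filter, a form of the smoothing in Ref. [10].

**Lemma 6.** *For states $\rho,\sigma$ and $\lambda>0$, there is $0\le G\le I$ with $G\rho G\le\lambda\sigma$ and $\operatorname{Tr}\sigma(I-G)\le1/\lambda$.*

*Proof.* Let $S=\rho+\lambda\sigma$. Taking inverses on its support, set
$$G=S^{-1/2}\big(S^{1/2}\lambda\sigma S^{1/2}\big)^{1/2}S^{-1/2}.$$
Operator monotonicity of the square root gives $G\le I$, and direct multiplication gives $GSG=\lambda\sigma$. Hence $G\rho G\le\lambda\sigma$, and $\lambda\operatorname{Tr}\sigma(I-G)\le\operatorname{Tr}S(I-G^2)=1$. ∎

At a given time, let $\sigma_{pa}$ and $\sigma_p$ be the marginals of $\Psi^{pa}$ and $\Psi^p$ on the side of the learner of level $i$. Note that $\sigma_p=\mathbb E_a\sigma_{pa}$. Lemma 6, with $\rho=\sigma_{pa}$ and $\sigma=\sigma_p$, gives operators $G_{pa}$. The *$\lambda$-filter test* $\Lambda_{p,a}=I-G_{pa}$ has false-alarm probability at most $1/\lambda$. Write
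$$\chi^{pa}=G_{pa}\Psi^{pa},\qquad u_{pa}=\langle\Psi^{pa}|\chi^{pa}\rangle.$$
The miss probability is $u=\mathbb Eu_{pa}$, and
$$\|\chi^{pa}\|^2\le u_{pa},\qquad\|\Psi^{pa}-\chi^{pa}\|^2\le1-u_{pa},\qquad\chi^{pa}_{\rm learner}\le\lambda\sigma_p.\tag{3}$$

### 3.3 Proof of Theorem 1

All asymptotics are in $L$, with $j$ and $m$ fixed. Put $\eta=2L^{-1/4}$.

We always apply Lemma 5 with $\lambda=N_i/L^4\ge L$. Starting from a test with false-alarm probability at most $1/L$, one application preserves this bound and increases the square root of the miss probability by at most $\eta$.

Let $J(t)$ be the quantity of Lemma 4 for the single level-$h$ label $z_p$ and the side of its learner. By that lemma,
$$2\sum_{s\in W_h}c_s\ge J(h+r-j)-J(h-1).\tag{4}$$

**Before the window.** Consider a level-$i$ test at time $i-1$, with $i\le j$, false-alarm probability at most $1/L$ and miss probability $u$. Applying Lemma 5 a total of $i-1$ times gives a level-1 test at time $0$. At that time the learner's state does not depend on $P_1$, so this test misses with probability at least $1-1/L$. Thus $\sqrt u\ge1-j\eta$, and
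$$1-u\le2j\eta.\tag{5}$$

Apply (5) to the $L$-filter test at level $h$ and time $h-1$. Let $v=\mathbb E\|\chi^{pa}\|^2$, so that $u^2\le v\le u$. Consider the states
$$\theta=\mathbb E\,|p,a\rangle\langle p,a|\otimes\sigma_{pa},\qquad\theta'=v^{-1}\,\mathbb E\,|p,a\rangle\langle p,a|\otimes G_{pa}\sigma_{pa}G_{pa}.$$
They have purifications with overlap $u/\sqrt v\ge\sqrt u$, so their trace distance is $o(1)$. By (3) and (F4), the entropy of $a$ given the other registers in $\theta'$ is at least $\log(v2^L/L)$. Hence (F3) gives
$$J(h-1)=o(L).\tag{6}$$

**At the end of the window.** The output provides a level-$(j+1)$ guess at time $r+1$ with miss probability at most $\varepsilon$. Apply Lemma 5 down to level $h$. This gives a test at time $h+r-j$ with false-alarm probability at most $L^4/2^L$ and
$$\sqrt u\le\sqrt\varepsilon+m^{-1/2}+j\eta.\tag{7}$$
Since $J=\mathbb E\,D(\sigma_{pa}\|\sigma_p)$, data processing under this test yields
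$$J(h+r-j)\ge(1-u)(L-4\log L)-1.\tag{8}$$
For small $\varepsilon$ and large $L$, equations (4) and (6)–(8) prove (2) with $\gamma=1-1/m$.

**The case $r=j$.** It remains to remove the term $m^{-1/2}$ from (7).

The first application of Lemma 5 above gives a level-$j$ test at time $j$ whose miss probability is bounded away from $1$. If the learner of level $j$ had sent message $j$, we could pull this test back and contradict (5). So that learner receives message $j$ and produces the output. Call him Bob; the other case is symmetric. He also owns level $j+1$.

Partition $[N_j]$ into $L^4$ blocks of size $w=N_j/L^4$. For a prefix $p$ of length $j-1$ and a block $T$, let $z_T=(z_{pa})_{a\in T}$ and
$$I_{p,T}=I(z_T;\text{Alice's side})_{\Psi^p_{j-1}}.$$
The blocks of labels are independent, so Lemma 4 gives $\mathbb E_{p,T}I_{p,T}\le q/L^4$.

Let $\omega=e^{2\pi\mathrm i/m}$, and let $Z_a$ multiply by $\omega^{z_{pa}}$, acting on the copy of that label in $R$. For uniform $\kappa\in\mathbb Z_m^T$, apply $\prod_{a\in T}Z_a^{\kappa_a}$ to Bob's side of $\Psi^p_{j-1}$. Averaging over $\kappa$ dephases $z_T$. Since the global state is pure, the Holevo information of this ensemble is
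$$H(z_T|\text{Alice's side})=w\log m-I_{p,T}.$$
By (F4), Bob can guess $\kappa$ with error at most $I_{p,T}$. Averaging his measurement over the group makes this true for every $\kappa$.

Let $\Gamma_{p,a}$ be the measurement operator for the unit vector $\kappa$ supported at $a$. Then $\sum_{a\in T}\Gamma_{p,a}\le I$ and
$$\|(I-\Gamma_{p,a})^{1/2}Z_a\Psi^p_{j-1}\|^2\le I_{p,T}.$$
Using (3) for the $L$-filter test at level $j$ and time $j-1$, we obtain
$$\|(I-\Gamma_{p,a})^{1/2}Z_a\Psi^{pa}_{j-1}\|\le\sqrt{L\,I_{p,T}}+\sqrt{1-u_{pa}}.$$
The left side is unchanged at time $j$, since only Alice acts in between.

We may take Bob's output measurement to be projective, with its ancilla present from the start. Let $O$ be the unitary that multiplies its outcome-$o$ subspace by $\omega^o$. Correctness gives $\mathbb E\|(O-Z_a)\Psi_j^{pa}\|^2\le4\varepsilon$.

The operators $O^\dagger\Gamma_{p,a}O$ therefore form a level-$j$ test at time $j$ with false-alarm probability at most $1/w=L^4/N_j$. By Minkowski's inequality and (5), the square root of its miss probability is at most
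$$2\sqrt\varepsilon+\sqrt{3/L}+\sqrt{2j\eta}.$$
Applying Lemma 5 another $j-h$ times replaces (7) by $\sqrt u\le2\sqrt\varepsilon+o(1)$. Equations (4), (6) and (8) now give $\gamma=1$. ∎

## 4 Prior-Free Compression without an Extra Round

**Theorem 2.** *Let $j\ge2$. Every function satisfies $AQCC^j_{\rm var}(f)\le2\,QIC^j(f)$. For every $\delta>0$, there are total Boolean functions $g$, with arbitrarily large amortized cost, such that*
$$AQCC^j_{\rm var}(g)\ge(2-\delta)\,QIC^j(g).$$

In the example, Bob has a long pointer to send precisely when he already knows Alice's long pointer. Alice cannot tell whether this is the case.

*Proof.* The upper bound is Lemma 3(2).

For the example, take $m=2$. The players receive inputs $(x_1,y_1)$ for $F_1$ and $(x_2,y_2)$ for $F_2$. Bob also receives $a'\in[2^L]\cup\{\bot\}$. Writing $a$ for the root label in $x_1$, define
$$g=\begin{cases}F_1(x_1,y_1)&a'\ne a,\\F_2(x_2,y_2)&a'=a.\end{cases}$$

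**Information cost.** Alice sends both root labels. Bob says whether $a=a'$ and sends the next pointer of the relevant tree. They then continue in that tree. If $\Pr[a=a']=\pi$, then
$$2c_1\le1+(1-\pi)L+5\log L,\qquad2c_2\le1+\pi L+5\log L,$$
and $2c_s\le5\log L$ for $s\ge3$. Thus $QIC^j(g)\le L/2+O(\log L)$.

**Communication cost.** Let $\varepsilon$ be given by Theorem 1 for a small $\delta'$. Consider a $j$-message protocol for $n$ instances of $g$, with error $\varepsilon$ per instance and cost $K$. We may assume $K\le nL^2/2$. It yields two $n$-instance protocols.

- For $F_1$, Alice samples each $x_2$ uniformly. Bob fixes $y_2$ and sets $a'=\bot$.
- For $F_2$, the players sample each $x_1$ uniformly with shared randomness. Bob fixes $y_1$ and sets $a'=a$.

For large $n$, Lemma 2 and Theorem 1 apply to both. The first shows that Alice starts and that
$$\mathbb E\ell_1\ge(1-\delta')nL/2-\log(K+1).$$
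The second gives the same bound on $\mathbb E\ell_2$.

On uniform inputs, Alice's input to the protocol for $g$ has the same distribution in both cases. Hence so does $\ell_1$. In the second case, therefore,
$$K\ge\mathbb E(\ell_1+\ell_2)\ge(1-\delta')nL-2\log(K+1).$$
It follows that $AQCC^j_{\rm var}(g)\ge(1-\delta')L$. Take $\delta'$ small and $L$ large. ∎

The same example works classically. Its protocol has classical information cost at most $L+O(\log L)$ on every distribution. By superdense coding and the bound above, $j$ classical messages need $(2-o(1))L$ bits per instance. The classical prior-free equality therefore also requires an additional message.

## 5 Prior-Free Compression with Fixed-Length Messages

### 5.1 A Bounded Number of Extra Rounds

**Theorem 3.** *Let $r\ge j\ge2$ and $k=\lfloor(r-j)/2\rfloor$. Every function satisfies*
$$AQCC^r_{\rm fix}(f)\le\frac{j+2k}{k+1}\,QIC^j(f).$$
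*For every $m\ge2$ and $\delta>0$, there are total $m$-valued functions, with arbitrarily large amortized cost, such that*
$$AQCC^r_{\rm fix}(f)\ge(\gamma\nu-\delta)\,QIC^j(f),\qquad\nu=\Big\lceil\frac{\lceil j/2\rceil}{k+1}\Big\rceil+\Big\lceil\frac{\lfloor j/2\rfloor}{k+1}\Big\rceil,$$
*where $\gamma$ is as in (2). The same functions work for all $r\ge j$.*

We have $\nu\ge\max\{2,j/(k+1)\}$, and $\nu=j$ when $k=0$. Result 2 follows by taking $m\to\infty$ or $m=2$.

*Proof.* **Upper bound.** Let $\Pi$ have $j$ messages, and put
$$\alpha=\max_\mu\sum_{s\text{ odd}}c_s(\Pi,\mu),\qquad\alpha'=\max_\mu\sum_{s\text{ even}}c_s(\Pi,\mu).$$
The players choose a shared uniform $d\in\{0,\dots,k\}$. They run $\Pi$ in positions $2d+1,\dots,2d+j$ of a $(j+2k)$-message protocol and leave the other messages blank.

By Lemma 1, on every distribution, each odd message costs at most $\alpha/(k+1)$ and each even message at most $\alpha'/(k+1)$. Lemma 3(1) then gives a fixed-length rate of at most
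$$\frac{(\lceil j/2\rceil+k)\alpha+(\lfloor j/2\rfloor+k)\alpha'}{k+1}.\tag{9}$$
The claim follows from $\alpha,\alpha'\le QIC(\Pi)$.

**Lower bound.** Alice receives $h\in[j]$ and an input $x$ for $F_h$. Bob receives inputs $y_1,\dots,y_j$ for $F_1,\dots,F_j$. Let $f=F_h(x,y_h)$.

Alice can send $h$ with the first pointer of the natural protocol. There are at most $j2^LL^{5(j-1)}$ transcripts, so $QIC^j(f)\le L/2+O(\log L)$.

Now take a fixed-length protocol for $n$ instances, with the error allowed by Theorem 1 for a small $\delta'$. We may assume that it costs at most $nL^2$. Give all instances the same selector $h$. Lemma 2 and Theorem 1 imply
$$\sum_{s\in W_h}\log|C_s|\ge(\gamma-\delta')\,nL/2.$$
The lengths do not depend on $h$, so these $j$ inequalities hold simultaneously.

Windows of opposite parity contain messages in opposite directions, so they are disjoint. Windows whose indices differ by at least $2(k+1)>r-j$ are also disjoint. The indices $h\in[j]$ congruent to $1$ or $2$ modulo $2(k+1)$ thus give $\nu$ disjoint windows. Summing over them proves the bound. None of the parameter choices depends on $r$. ∎

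### 5.2 An Arbitrary Number of Rounds

**Theorem 4.** *Every $m$-valued function satisfies*
$$QIC^\infty(f)\le AQCC^\infty_{\rm fix}(f)\le2\Big(1-\frac1m\Big)QIC^\infty(f)+\frac12\log m.$$
*For each $m\ge2$, the upper bound fails for some total function if its coefficient is decreased, whatever additive constant is allowed.*

Letting $k\to\infty$ in (9) gives the rate $\alpha+\alpha'$. It therefore suffices to balance the two directions.

> **Protocol 1.** Let $\Pi$ be a $j$-message protocol for $f$ with error at most $\varepsilon$, and let $\omega=e^{2\pi\mathrm i/m}$.
>
> 1. The players share $m^{-1/2}\sum_{\kappa\in\mathbb Z_m}|\kappa\rangle|\kappa\rangle$.
> 2. They run $\Pi$, without its final measurement, if $\kappa\ne0$, and exchange blank messages if $\kappa=0$. With ancillas, all local operations are unitaries controlled on $\kappa$, and the omitted measurement is projective.
> 3. The last receiver multiplies the subspace with output $o$ by $\omega^{\kappa o}$.
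> 4. They run step 2 backwards, using $j$ further messages.
> 5. The first speaker sends their copy of $\kappa$. The other player measures the pair in a basis containing the vectors $m^{-1/2}\sum_\kappa\omega^{\kappa o}|\kappa\rangle|\kappa\rangle$, and outputs $o$.

*Proof of Theorem 4.* The first inequality is in Lemma 2.

**Correctness.** On input $(x,y)$, step 3 acts as multiplication by $\omega^{\kappa f(x,y)}$, up to an error of $2\sqrt\varepsilon$ in norm. After step 4, the state is within $2\sqrt\varepsilon$ of the basis vector with $o=f(x,y)$, tensored with the initial state of the other registers. The error probability is at most $4\varepsilon$.

**Cost.** Fix $\mu$ and a branch $\kappa\ne0$. While $C_s$ is being returned, the global state is within $2\sqrt\varepsilon$ of the state in which it was first sent, up to the phase $\omega^{\kappa f(x,y)}$. This phase is a unitary on $R$, so it does not affect (1).

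Write $I(C_s;R|B)=H(R|B)-H(R|BC_s)$ and apply (F3). The returned message costs at most $c_s(\Pi,\mu)+\zeta(\varepsilon)$, where $\zeta(\varepsilon)\to0$ and $\zeta$ depends only on the input alphabets. The branch $\kappa=0$ costs nothing.

Each $C_s$ travels once in each direction. By Lemma 1, steps 2 and 4 together therefore cost at most
$$\Big(1-\frac1m\Big)\big(QIC(\Pi)+j\zeta(\varepsilon)\big)$$
in each direction, on every distribution.

In step 5, the receiver $B$ already holds a copy of $\kappa$. Thus $H(B)$ equals the entropy of $BC$ after dephasing $\kappa$, which gives $H(C|B)\le0$. By (1), this message costs at most $\frac12\log m$.

Apply (9) to this $(2j+1)$-message protocol. Let $\varepsilon\to0$, then let $k\to\infty$, and finally take the infimum over $j$. This proves the upper bound.

**Optimality.** Use Theorem 3 with $j=2$. Then $\nu=2$ and $\gamma\ge1-1/m$ for every $r$. Its examples have arbitrarily large cost, and $QIC^\infty\le QIC^2$. ∎

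Theorem 1 is uniform in $r$. The lower bound therefore also holds when the number of messages grows with $n$ and $1/\varepsilon$.

## 6 Conclusion

The compression theorem of Ref. [1] needs both its extra message and its variable lengths. For $j\ge2$, removing the extra message costs a factor of exactly $2$ in the worst case, and fixing the lengths costs exactly $j$. Further interaction lowers the second factor to $2(1-1/m)$ for $m$-valued functions, up to an additive term, and no lower.

Three questions remain. For an intermediate number of extra messages, our bounds on the factor differ by less than $2$ additively, and by a further factor of up to $2$ for Boolean functions. We do not know whether the half qubit in the Boolean case of Theorem 4 is needed. Finally, the upper bound in that theorem fixes the number of messages before the error tends to zero, and we have not proved it for the opposite order of limits.

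## A Proofs for the Timing Theorem

### A.1 Proof of Lemma 4

At time $0$, the labels $Z_p$ are independent of Bob's side. If Bob sends a message, $J$ cannot increase, by data processing.

Suppose he receives $C_t$ while holding $B$, and let $R_B$ be his part of $R$. Measuring the prefix $P$, and then the labels $Z=Z_P$, is a channel from $R$ to $PZR_B$. Hence
$$J(t)-J(t-1)=I(Z;C_t|BR_BP)\le I(PZR_B;C_t|B)\le I(R;C_t|B)=2c_t.\qquad∎$$

### A.2 Proof of Lemma 5

By symmetry, suppose Alice owns level $i$. The given test $\Lambda_{pa,b}$ then acts on Alice's side, and the new test must act on Bob's.

It suffices to construct the new test at the same time as the given one. If Alice sends message $t$, we first pull back the given test. If Bob sends it, we pull back the new test afterwards. We therefore omit the time index.

We use the $\lambda$-filter test. Fix $p,a$, write $\psi=\Psi^{pa}$ and $\chi=\chi^{pa}$, and define
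$$E=\sum_b\Lambda_{pa,b}\otimes|b\rangle\langle b|,\qquad\bar\Lambda=\frac1{N_{i+1}}\sum_b\Lambda_{pa,b}.$$
The projectors in $E$ act on the copy of $z_{pa}$ in $R$, which is on Bob's side. Put $e_{pa}=\langle\psi|I-E|\psi\rangle$ and $\beta_{pa}=\langle\psi|\bar\Lambda|\psi\rangle$. These average to $e$ and $\beta$. By Cauchy–Schwarz and (3),
$$u_{pa}=\langle\psi|E|\chi\rangle+\langle\psi|I-E|\chi\rangle\le\sqrt{\langle\chi|E|\chi\rangle}+\sqrt{e_{pa}u_{pa}}.\tag{10}$$

By (3) and (F2), $\chi=M\Psi^p$ for an operator $M$ on Alice's side with $\|M\|^2\le\lambda$. Let $\theta$ be the joint state of Alice's side and the measured label $z_{pa}$ in $\Psi^p$. Let $\theta'$ be the product of its marginals, and set $I_{pa}=D(\theta\|\theta')$.

The operator $X=M^\dagger EM$ satisfies $0\le X\le\lambda I$. Since $z_{pa}$ is uniform,
$$\operatorname{Tr}X\theta=\langle\chi|E|\chi\rangle,\qquad\operatorname{Tr}X\theta'=\langle\chi|\bar\Lambda|\chi\rangle.$$
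Thus (F1) gives
$$\sqrt{\langle\chi|E|\chi\rangle}\le\sqrt{\langle\chi|\bar\Lambda|\chi\rangle}+\sqrt{\lambda I_{pa}}.\tag{11}$$

The operators $\bar\Lambda$ and $G_{pa}$ act on opposite sides, so
$$\langle\chi|\bar\Lambda|\chi\rangle=\langle\psi|\bar\Lambda\otimes G_{pa}^2|\psi\rangle\le\beta_{pa}.$$
The labels $(z_{pa})_a$ are independent. Hence $\sum_aI_{pa}$ is at most their joint mutual information with Alice's side in $\Psi^p$, and Lemma 4 gives $\mathbb EI_{pa}\le q/N_i$.

Averaging (10) and (11), and using Cauchy–Schwarz, we obtain
$$u\le\sqrt\beta+\sqrt{\lambda q/N_i}+\sqrt{eu}.$$
For $c,s\ge0$, the inequality $u\le c+s\sqrt u$ implies $\sqrt u\le s+\sqrt c$. This proves the first claim.

For a guess, $\bar\Lambda=I/N_{i+1}$, so $\langle\chi|\bar\Lambda|\chi\rangle\le u_{pa}/N_{i+1}$. The same argument gives
$$u\le\sqrt{\lambda q/N_i}+\big(\sqrt e+N_{i+1}^{-1/2}\big)\sqrt u,$$
which proves the second claim. ∎

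## B Proofs of the Direct Sum and Compression Lemmas

### B.1 Proof of Lemma 2

The players share a uniform $i\in[n]$. For each $l\ne i$, they also share the purification of $\mu$ on $X_lY_lR_l$. Alice holds $R_l$ for $l<i$, and Bob holds it for $l>i$. They put the actual input in position $i$, run the given protocol, and output its $i$th answer. The error is at most $\varepsilon$ on every input.

By Lemma 1 and the chain rule, a message to Bob costs
$$\frac1{2n}\sum_iI(C_s;R_i|BR_{>i})=\frac1{2n}I(C_s;R^n|B)\le\frac{H(C_s)}n.$$
Messages to Alice are handled with $R_{<i}$. We have $H(C_s)\le\log|C_s|$. For variable lengths, dephasing the length gives $H(C_s)\le\log(K+1)+\mathbb E\ell_s$.

These protocols, and their mixtures, all have the same sequence of speakers and worst-case error at most $\varepsilon$. Their total cost is continuous and concave in $\mu$, and affine under mixing. The minimax theorem then gives a single protocol that meets the resulting bound on $\sum_sc_s$ for all $\mu$, up to arbitrarily small slack. Letting $n\to\infty$ and then $\varepsilon\to0$ proves the last claim. ∎

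### B.2 Proof of Lemma 3

We use two published results.

- **One-shot redistribution** [15, Theorem 3, with min/max duality]. For a pure state on $ACBR$ and $\xi\in(0,1)$, one entanglement-assisted message transfers $C$ with purified-distance error at most $19\xi$. Its length is at most
$$\tfrac12\big[H^\xi_{\max}(C|A)+H^\xi_{\max}(C|B)\big]+4\log(1/\xi)+2.$$
- **Asymptotic equipartition** [14]. For $n\ge\frac85\log(2/\xi^2)$,
$$H^\xi_{\max}(C^n|A^n)_{\rho^{\otimes n}}\le nH(C|A)_\rho+O\big(\sqrt{n\log(2/\xi^2)}\big),$$
with a constant that depends only on $|C|$.

We also need that a uniform mixture of $M$ states has smooth max-entropy at most the largest of theirs plus $\log M$. To see this, mix the smoothing optimizers, use the formula $2^{H_{\max}(C|A)/2}=\max_\sigma\|\sqrt\rho\sqrt{I\otimes\sigma}\|_1$ [14], and apply subadditivity of $\operatorname{Tr}\sqrt{\cdot}$.

**The simulation.** Suppose Alice starts. The players apply a shared random permutation to the instances and undo it at the end. Their input is then uniform on the class of its joint type $t$.

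Alice adds to message 1 the type of $x^n$ and her symbols at $\lceil\sqrt n\rceil$ shared random positions. Bob adds to message 2 the empirical joint distribution $\tilde t$ at those positions. This costs $o(n)$ qubits. By Hoeffding's inequality, $\|t-\tilde t\|_1\le n^{-1/8}$ except with probability $o(1)$.

Let $\mathcal G_1$ be the set of joint types with Alice's announced marginal. For $s\ge2$, let $\mathcal G_s$ be the set of joint types within $n^{-1/8}$ of $\tilde t$. At step $s$, the sender applies the isometry of $\Pi^{\otimes n}$. The players then run one-shot redistribution, with $\xi=n^{-\log n}$, for the state that $\Pi^{\otimes n}$ has at that step on the purified input distribution
$$\tau_{\mathcal G_s}=|\mathcal G_s|^{-1}\sum_{t'\in\mathcal G_s}t'^{\otimes n}.$$

**Lengths.** There are polynomially many types, so message $s$ has at most
$$\frac n2\Big[\max_{t'\in\mathcal G_s}H(C_s|A)_{t'}+\max_{t'\in\mathcal G_s}H(C_s|B)_{t'}\Big]+o(n)$$
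qubits. For $s=1$, the first entropy depends only on Alice's marginal, so it is constant on $\mathcal G_1$. By (1), the length is at most $n\max_\mu c_1(\Pi,\mu)+o(n)$.

For $s\ge2$, uniform continuity bounds the length by $nc_s(\Pi,\tilde t)+o(n)$. Summing gives the variable-length rate. Padding each message to its largest possible length gives the fixed-length rate.

**Error.** Let $e_{s,\mathcal G}(x^n,y^n)$ be the trace-distance error of the redistribution designed for $\mathcal G$, applied to the ideal state at step $s$ on that input. Measuring $R$ shows that its average under $\tau_{\mathcal G}$ is at most $19\xi$.

If $t\in\mathcal G$, the uniform distribution on the type class of $t$ is at most $\operatorname{poly}(n)\,\tau_{\mathcal G}$, by Lemma 1 of Ref. [1]. The average of $e_{s,\mathcal G}$ over that class is therefore at most $\operatorname{poly}(n)\,\xi$.

Only polynomially many sets $\mathcal G$ can occur. Sum over those that contain $t$ and over the $r$ steps, and add the probability that the estimate fails. By the triangle inequality, the total error is $o(1)$, uniformly in the input. ∎
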